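# Testing pairwise monotonicity and separate convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A function is $k$-submodular exactly when it has diminishing marginal gains and is pairwise monotone. Haris and Palit tested pairwise monotonicity with $(1/\varepsilon)^{\tilde O(\sqrt n)}$ queries, using an argument that is nearly optimal for submodularity. We show that pairwise monotonicity is far easier: for all fixed $k$ and $\varepsilon$, it has a non-adaptive, one-sided tester making polynomially many queries. The degree of the polynomial must grow with both $k$ and $1/\varepsilon$. For a wide range of parameters the query complexity is $n^{\Theta(k\log(1/\varepsilon))}$, even for adaptive, two-sided testers.

The same proofs apply to separate convexity of functions on the hypergrid $[N]^n$, with $N$ in place of $k$. They give a tester polynomial in $n$ for all fixed $N$ and $\varepsilon$, and rule out a tester polynomial in both $n$ and $N$. In every fixed dimension $n\ge7$, we show that $N^{\Omega(n)}$ queries are necessary.

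## 1 Introduction

Many properties of real-valued functions are defined by local inequalities. To test such a property, one must understand how much of the function has to change when only a few inequalities fail. Seshadhri and Vondrák [SV14] repaired a violated square of a set function by shifting all values above it or below it. This gives a tester for submodularity with $2^{\tilde O(\sqrt n)}$ queries at constant distance, and Palit and Yoshida [PY26] proved that $2^{\Omega(\sqrt n)}$ are needed.

Haris and Palit [HP26] carried this method over to $k$-submodular functions $f:\{0,1,\dots,k\}^n\to\mathbb R$, where $0$ marks an unassigned element. By a theorem of Ward and Živný [WŽ16], these are the functions with diminishing marginal gains that are also *pairwise monotone*:
$$
f(x^{i\to a})+f(x^{i\to b})\ge 2f(x)\qquad\text{whenever }x_i=0\text{ and }a\ne b\in[k].
$$
Here $x^{i\to a}$ is $x$ with coordinate $i$ replaced by $a$. For fixed $k$, they obtained a $(1/\varepsilon)^{\tilde O(\sqrt n)}$-query tester for each of the two conditions. This leaves open whether pairwise monotonicity, the condition that is new for $k\ge2$, is really as hard as submodularity.

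Pairwise monotonicity says that $f$ is convex in each coordinate when the alphabet is viewed as a star centered at $0$. Replacing the star by a path gives *separate convexity* on the hypergrid $[N]^n$, which is convexity along every axis-parallel line. We study the two properties together.

### 1.1 Our Results

Throughout, $T$ is a star or a path with $m\ge2$ edges. Separate convexity on $T^n$ means pairwise monotonicity with $k=m$ for the star, and ordinary separate convexity with $N=m+1$ for the path. All distances are Hamming distances.

**A polynomial tester.**

**Theorem 1.1.** *For $n\ge1$ and $\varepsilon\in(0,1)$, let*
$$
D=\min\left\{\frac{2m^2}{\varepsilon},\ \ 1+m\ln\frac{2m\ln(mn)}{\varepsilon}\right\}.
$$
*Separate convexity on $T^n$ has a non-adaptive, one-sided $\varepsilon$-tester making $O((mn)^{D+1}/\varepsilon)$ queries.*

For fixed $m$, this is polynomial in $n$ when $\varepsilon$ is constant, and is $(\log n/\varepsilon)^{O(\log n)}$ in general.

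**A matching lower bound.**

**Theorem 1.2.** *There are absolute constants $c,\varepsilon_0,n_0>0$ such that, if $n\ge n_0$, $\varepsilon\le\varepsilon_0$ and $m\ln(1/\varepsilon)\le n^{1/15}$, every $\varepsilon$-tester for separate convexity on $T^n$ makes at least $n^{cm\ln(1/\varepsilon)}$ queries. This holds for adaptive testers with two-sided error.*

**Corollary 1.3.** *In the range of Theorem 1.2, if also $\varepsilon\le1/(m\ln n)$, the query complexity is $n^{\Theta(m\log(1/\varepsilon))}$, with absolute constants in the exponent.*

For example, at $k=2$ and $\varepsilon=1/n$, testing pairwise monotonicity takes $n^{\Theta(\log n)}$ queries, so no $\mathrm{poly}(n/\varepsilon)$-query tester exists. For a small constant $\varepsilon$ and $m\le n^{1/16}$, the complexity is polynomial in $n$ exactly when $m$ is bounded.

**Fixed dimension.** Convexity on a line is testable with $O(\log N)$ queries at constant distance [PRR03]. In dimension seven, polynomially many are needed.

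**Theorem 1.4.** *For every $n\ge7$ there is an $\varepsilon>0$ such that every $\varepsilon$-tester for separate convexity on $[N]^n$ makes $\Omega_n(N^{t/2})$ queries, where $t=\lfloor(n-3)/4\rfloor$.*

### 1.2 Prior Work

The only earlier tester for pairwise monotonicity that we know is that of [HP26]. Our algorithm is essentially theirs; the improvement comes from a different repair.

For separate convexity, Blais, Raskhodnikova and Yaroslavtsev [BRY14] proved an $\Omega(n\log N)$ lower bound for non-adaptive testers. Ben-Eliezer's tester for local properties of arrays [Ben19] gives $O_{n,\varepsilon}(N^{n-1})$ queries for $n\ge2$. Belovs, Blais and Bommireddi [BBB20] proved a logarithmic adaptive lower bound on the line. They also proved strong non-adaptive bounds for full convexity in higher dimensions, which is a different property.

Our lower bounds borrow two ideas from [PY26]. One is to place a violation between slices that are rigid in different groups of coordinates. The other is to mask its sign with a shared random table. The construction for Theorem 1.4 also follows their address scheme. Our first repair is related to the shifting technique [HM85] and to the grids in [Ben19]. The second uses exponential clocks, familiar from randomized rounding [KT02, BNS13].

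### 1.3 Technical Overview

**The repair has a choice.** If we raise $f(x)$, we can restore $f(y)+f(z)\ge2f(x)$ by raising just one of $f(y)$ and $f(z)$. We use this freedom to steer all repairs into one small set $W$, inside which they can continue without leaving. We pay for $W$ once. Each violation then pays only for the points visited before reaching $W$.

**Some sparse sets are expensive to modify.** For the lower bound we construct $n^{\Omega(t)}$ disjoint *anchor* sets. A separately convex function that is nonzero on much of one anchor must be nonzero on an $\Omega(e^{-O(t/m)})$ fraction of the whole domain.

We then label the anchors in three groups of coordinates by random integers $X,Y,Z$, and place violations where $X+Y=Z$. Every term of $(X+Y-Z)^2$ omits a variable. We can therefore distribute these terms among three slices, each constant in one group of coordinates. This makes the violations expensive to repair, while the random labels make them hard to find.

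### 1.4 Discussion and Open Problems

For fixed $m$ and $\varepsilon$, our bounds place the exponent of $n$ between $\Omega_m(\log(1/\varepsilon))$ and $O_m(1/\varepsilon)$. We do not know where it lies in this interval. Dimensions two through six are not covered by Theorem 1.4.

Our repairs use very large values, as the real-valued model of [HP26] permits. They need not preserve diminishing marginal gains, so they do not give a tester for full $k$-submodularity.

### 1.5 Organization

Section 2 fixes notation. Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.4, respectively.

## 2 Preliminaries

The vertices of $T$ are $0,\dots,m$. The star has center $0$, and the path has its natural order. We write $\mu$ for the uniform probability measure on the domain in use. A *line* of $T^n$ is obtained by fixing all but one coordinate.

**Definition 2.1 (Triangle).** A *triangle* consists of an *apex* $x$ and two *ends* $x^{i\to a},x^{i\to b}$, where $a,b$ are distinct neighbors of $x_i$ in $T$. Its *slack* is $f(x^{i\to a})+f(x^{i\to b})-2f(x)$. It is *violated* if the slack is negative. A function is *separately convex* if no triangle is violated.

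A function $f$ is *$\varepsilon$-far* if $\mu(f\ne g)\ge\varepsilon$ for every separately convex $g:T^n\to\mathbb R$. An $\varepsilon$-tester accepts separately convex functions and rejects $\varepsilon$-far ones, each with probability at least $2/3$. Restrictions of separately convex functions are separately convex. Hence adding dummy coordinates preserves both the property and being $\varepsilon$-far.

On the path, call a vertex $a$ *central* if $m/4\le a\le3m/4$. There are at least $m/3$ central vertices.

**Fact 2.2.** *A convex function on the path that is nonzero at a central vertex is nonzero on at least a quarter of the vertices.*

*Proof.* If the value is positive, the function is positive from that vertex to one end of the path. If it is negative, the function has at most one zero on each side, and $m-1\ge(m+1)/4$. ∎

## 3 Testing separate convexity

### 3.1 Setup

**Definition 3.1 (Escape set).** A set $B\subseteq T^n$ is an *escape set* if it has a height function $h:B\to\mathbb R$ such that every triangle with apex $x\in B$ has an end $y\in B$ with $h(y)>h(x)$.

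Only the order of the heights matters, so we may take them to be positive integers. A union of escape sets is an escape set: give each point its largest height among the sets containing it.

**Lemma 3.2 (Repair lemma).** *If an escape set $B$ contains the apex of every triangle violated by $f$, then $f$ can be made separately convex by changing only its values on $B$.*

*Proof.* Let $M=\max|f|$. Put $g(x)=M3^{h(x)}$ on $B$ and $g=f$ elsewhere, so that $g\ge f$. A triangle with apex outside $B$ was not violated, and its slack has not decreased. For a triangle with apex $x\in B$, one end has value at least $3g(x)$ and the other has value at least $-M\ge-g(x)$. ∎

Let $\tau=(\tau_1,\dots,\tau_n)$ be a vector of leaves of $T$. A *$\tau$-step* moves some coordinate $i$ across one edge, away from $\tau_i$. A vertex has at most one neighbor closer to $\tau_i$, so every triangle has an end that is a $\tau$-step from its apex.

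**Lemma 3.3.** *Let $W$ be an escape set. Suppose every sequence of $s$ successive $\tau$-steps from $x$ visits $W$, counting its starting point. Then there is a set $K_x$ with $|K_x|\le(mn)^s$ such that $W\cup K_x$ is an escape set containing $x$. If $x\in W$, we can take $K_x=\emptyset$.*

*Proof.* Let $K_x$ consist of the points reachable from $x$ by $\tau$-steps without visiting $W$. Its size is at most $\sum_{j<s}(mn)^j\le(mn)^s$. Give $y\in K_x$ the height $\sum_i\mathrm{dist}(y_i,\tau_i)$, and shift the heights on $W$ above all of these. Every $\tau$-step from $K_x$ stays in $W\cup K_x$ and increases the height. ∎

### 3.2 Algorithm

> **Algorithm 1.** Repeat $\lceil4(mn)^D/\varepsilon\rceil$ times: sample $x\sim\mu$, query $x$ and its at most $mn$ neighbors, and **reject** if a triangle with apex $x$ is violated. If no iteration rejects, **accept**.

### 3.3 Analysis

We give one construction of $W$ for each term in the definition of $D$.

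**Lemma 3.4 (Walls).** *There is an escape set $W$ with $\mu(W)\le\varepsilon/2$ such that, for every $x$, Lemma 3.3 gives $|K_x|\le(mn)^{2m^2/\varepsilon}$.*

*Proof.* Fix a leaf $v$, and let $\tau=(v,\dots,v)$ and $q=\lceil2m/\varepsilon\rceil$. For an edge $e$, let $c_e(x)$ count the coordinates of $x$ that $e$ separates from $v$. Choose a residue $r_e$ for which
$$
W_e=\{x:c_e(x)\equiv r_e\pmod q\}
$$
has measure at most $1/q$.

Give $x\in W_e$ the height $\sum_i\mathrm{dist}(x_i,\text{midpoint of }e)$. Every triangle has an end that moves away from this midpoint without crossing $e$. That move preserves $c_e$, so $W_e$ is an escape set. Thus $W=\bigcup_eW_e$ is an escape set of measure at most $\varepsilon/2$.

Each $\tau$-step increases one count $c_e$ by one. During $m(q-1)\le2m^2/\varepsilon$ steps, some count therefore takes $q$ consecutive values, and the sequence visits $W$. ∎

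**Lemma 3.5 (Clocks).** *There is a random escape set $W$ with $\mathbb E\,\mu(W)\le\varepsilon/2$ such that, for every $x$, Lemma 3.3 gives*
$$
\mathbb E|K_x|\le(mn)^{1+m\ln(2m\ln(mn)/\varepsilon)}.
$$

*Proof.* For each leaf $v$, define a function $p_v$ on $T$ as follows.

- On the path, $p_0(a)=a/m$ and $p_m(a)=1-a/m$.
- On the star, $p_v(v)=0$, $p_v(0)=1/m$, and $p_v(a)=1/(m-1)$ for the other leaves $a$.

In both cases $\sum_vp_v(a)=1$. If $p_v(a)>0$, a step away from $v$ multiplies $p_v$ by at least $m/(m-1)\ge e^{1/m}$.

For each leaf vector $\tau$, put $P_\tau(x)=\prod_ip_{\tau_i}(x_i)$, and draw an independent exponential variable $E_\tau$ of rate one. Define
$$
C(x)=\min_{\tau:\,P_\tau(x)>0}\frac{E_\tau}{P_\tau(x)},\qquad W=\{x:C(x)\le\varepsilon/2\}.
$$
Since $\sum_\tau P_\tau(x)=1$, each $C(x)$ is exponential of rate one. Hence $\mathbb E\,\mu(W)\le\varepsilon/2$.

Let $\tau$ attain the minimum at $x$. A point $y$ reached from $x$ by $s$ successive $\tau$-steps satisfies $C(y)\le e^{-s/m}C(x)$. Taking $s=1$ shows that $W$ is an escape set with height $-C$. For $x\notin W$, Lemma 3.3 applies with $s=\lceil m\ln(2C(x)/\varepsilon)\rceil$. Writing $z=m\ln(mn)\ge1$, we obtain
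$$
\mathbb E|K_x|\le mn\,\mathbb E\big[(2C(x)/\varepsilon)^z\big]=mn\,(2/\varepsilon)^z\,\Gamma(z+1)\le mn\,(2z/\varepsilon)^z.
$$
This equals the stated bound. ∎

*Proof of Theorem 1.1.* Algorithm 1 never rejects a separately convex function and makes the stated number of queries. Suppose $f$ is $\varepsilon$-far, and let $S$ be the set of apexes of violated triangles. For either construction, $W\cup\bigcup_{x\in S}K_x$ is an escape set containing $S$. By Lemma 3.2, its measure is always at least $\varepsilon$. Using the better construction and taking expectations gives
$$
\varepsilon\le\varepsilon/2+\mu(S)(mn)^D.
$$
The algorithm therefore samples a point of $S$ with probability at least $1-e^{-2}>2/3$. ∎

## 4 The lower bound in high dimension

### 4.1 Setup

**Masking.** The following lemma abstracts the shared-table argument of [PY26]. Let $\xi$ be a random table, and let $\theta$ be an independent table of independent uniform values in $[0,1/2]$.

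Consider functions $f_\eta$, for $\eta\ge0$, evaluated in the following way. To answer a query, we read some entries of $\xi$ and then at most one cell $c$ of $\theta$. The cell is read either *plainly*, giving $\theta(c)$, or *with a shift*, giving $\theta(c)+\eta$. The procedure has no other dependence on $\eta$. In the *split experiment*, shifted reads use an independent copy of $\theta$.

**Lemma 4.1.** *Fix a $q$-query algorithm. Suppose that in the split experiment, for every $\eta$, the probability that some cell is read in both ways is at most $\delta$. Then the joint laws of $\xi$ and the output under $f_0$ and $f_\eta$ are at total variation distance at most $2\delta+2q\eta$.*

*Proof.* Sample cells when they are first read. For each $\eta$, the real and split experiments can be coupled, with the same $\xi$, to agree until a cell is read in both ways. The two split experiments differ only in the laws of at most $q$ newly read shifted values. Each of these can be coupled to agree except with probability $2\eta$. ∎

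**Changing the measure.**

**Lemma 4.2.** *Let $L$ be a positive integer and $\rho\le L\mu$ a probability measure. Suppose $\rho(g\ne f)\ge\kappa$ for every separately convex $g$. Then $F(x^1,\dots,x^L)=\sum_jf(x^j)$ is $(\kappa^2/2)$-far.*

*Proof.* Let $r$ be the density of $\rho$ with respect to $\mu$, and put $Z=\frac1L\sum_jr(x^j)$. Since $\mathbb Er=1$ and $\mathbb Er^2\le L$, we have $\mathbb EZ^2\le2$.

Let $G$ be separately convex. After fixing all blocks other than $x^j$, the function $G-\sum_{i\ne j}f(x^i)$ is separately convex in $x^j$. Hence $\mathbb E[r(x^j)\mathbf 1_{G\ne F}]\ge\kappa$ for every $j$. Averaging over $j$ and applying Cauchy–Schwarz gives $\kappa^2\le2\mu(G\ne F)$. ∎

### 4.2 Anchors

Set $A=5000$.

**Proposition 4.3.** *Let $p$ be a prime larger than an absolute constant, let $2\le m,t\le p/13$, and put $R=p^{t-1}$. There are $\ell\le p^7$, a function $\Psi:T^\ell\to[0,\infty)$, and probability measures $\sigma_1,\dots,\sigma_R$ on $T^\ell$ such that:*

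1. *Every triangle has slack at least $1$ under $\Psi$.*
2. *The measures have disjoint supports, and $\Psi$ vanishes on each support.*
3. *Their average $\bar\sigma$ satisfies $\bar\sigma\le12p^2\mu$.*
4. *For every separately convex $g$ and every $a\in[R]$,*
$$
\sigma_a(g\ne0)\le\Lambda\,\mu(g\ne0)+\tfrac16,\qquad\text{where }\Lambda=312e^{At/m}.
$$

We first work with a single block of $b=(p-1)(m+1)r$ coordinates, where $r=p^4$. Assign weights $w_i\in\mathbb F_p\setminus\{0\}$, using each weight equally often, and define
$$
\operatorname{hash}(x)=\sum_iw_ix_i\bmod p.
$$
Let $\delta=1/(4m)$. Call $x\in T^b$ *regular* if every pair of a weight and a symbol occurs in between $(1-\delta)r$ and $(1+\delta)r$ coordinates. By the Chernoff bound, the irregular points have measure
$$
\zeta\le2p(m+1)e^{-\delta^2r/3}\le e^{-2p^2}.
$$
For $a\in\mathbb F_p$, let $\nu_a$ be the restriction of the measure $p\mu$ to the regular points with hash $a$.

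These measures have mass close to one. Indeed, for $j\ne0$, the expectation of $\exp(2\pi\mathrm i\,j\operatorname{hash}(x)/p)$ factors over the coordinates. At least $r$ coordinates have $jw_i=(p-1)/2$, and each of their factors has modulus at most $1/((m+1)\sin(\pi/3))\le1/2$. Fourier inversion gives
$$
\nu_a(T^b)\ge1-p2^{-r}-p\zeta\ge1-\frac1{2t}.\tag{1}
$$

**Claim 4.4 (One change spreads the measure).** *For distinct symbols $s,s'$ and every $F:T^b\to[0,\infty)$,*
$$
\sum_x\nu_a(x)\mathop{\mathbb E}_{i:\,x_i=s}F(x^{i\to s'})\le(1+2/m)\,\mathbb E_\mu F.
$$
*In particular, $\nu_a(T^b)\le1+2/m$.*

*Proof.* A regular $x$ has at least $(1-\delta)r(p-1)$ coordinates equal to $s$. If $y=x^{i\to s'}$, the equation $\operatorname{hash}(y)-a=w_i(s'-s)$ determines $w_i$. Since $y$ is one change away from a regular point, there are at most $(1+\delta)r+1$ choices of $i$. Thus the coefficient of $\mu(y)F(y)$ is at most
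$$
\frac{p\,((1+\delta)r+1)}{(1-\delta)r(p-1)}\le\frac{(1+\delta)(1+2\delta)}{1-\delta}\le1+\frac2m.\qquad∎
$$

Fix a separately convex $g$ on $T^b$, and let $P=\{g>0\}$. Given a triangle of $T$, call a line of $T^b$ *mixed* if its three points corresponding to the triangle include both a point in $P$ and a point outside $P$.

**Claim 4.5.** *For some triangle of $T$, the fraction of mixed lines is at most $72\mu(P)/m+7m\zeta$.*

*Proof for the path.* On each line, the complement of $P$ is an interval. The line is therefore mixed for at most four triangles. If it is mixed for a triangle with central apex, then $P$ contains at least $m/4\ge(m+1)/6$ of its points. Such lines form a fraction at most $6\mu(P)$ of all lines. Average over the at least $m/3$ central apexes.

*Proof for the star.* Let $\omega_s$ be the fraction of lines whose point with symbol $s$ lies in $P$. Then
$$
\omega_s=\mathbb E_\mu\Big[\mathbf 1_P(x)\,\tfrac{m+1}{b}\,|\{i:x_i=s\}|\Big].
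$$
Regularity gives $(1-\delta)(\mu(P)-\zeta)\le\omega_s\le(1+\delta)\mu(P)+(m+1)\zeta$.

Let $d_s$ be the fraction of lines whose center is in $P$ and whose leaf $s$ is not. A positive center has at most one nonpositive leaf, so $\sum_sd_s\le\omega_0$. Membership in $P$ differs between $0$ and $s$ on a fraction $2d_s+\omega_s-\omega_0$ of the lines. For the two leaves with smallest $d_s$, the fraction of mixed lines is thus at most
$$
\frac{4\omega_0}{m}+4\delta\mu(P)+2(m+2)\zeta\le\frac{6\mu(P)}m+7m\zeta.\qquad∎
$$

**Claim 4.6.** *For every separately convex $g$ on $T^b$,*
$$
\nu_a(g\ne0)\le(1+A/m)\,\mu(g\ne0)+420m\zeta.
$$

*Proof.* Let the triangle from Claim 4.5 have apex $\alpha$ and ends $\beta,\beta'$. Define
$$
e(y)=\frac{m+1}{b}\,\big|\{i:y_i\in\{\alpha,\beta,\beta'\}\text{ and the line through }y\text{ in direction }i\text{ is mixed}\}\big|.
$$
Then $\mathbb E_\mu e$ is three times the fraction of mixed lines.

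Take a regular $x$ with $g(x)\ne0$. Choose distinct coordinates $i,l$ uniformly among those with symbol $\alpha$, and independently choose $j$ among those with symbol $\beta$. Put
$$
x^1=x^{i\to\beta},\quad x^2=x^{i\to\beta'},\quad x^3=x^{j\to\beta'},\quad y=x^{l\to\beta},\quad y^-=x^{j\to\alpha}.
$$
If $g(x)>0$, then $x^1$ or $x^2$ lies in $P$. If $g(x)<0$ and $g(y^-)\ge0$, then $x^3\in P$. So at least one of the following holds:

- $g(y^-)<0$;
- $g(y)>0$;
- $y\notin P$ and some $x^h\in P$.

In the last case, let $z=(x^h)^{l\to\beta}$. If $z\notin P$, the line through $x^h$ in direction $l$ is mixed. If $z\in P$, the line through $y$ in direction $i$ or $j$ is mixed.

Conditioned on the other two, each of $i,j,l$ is uniform over at least $b/(2(m+1))$ coordinates. A union bound therefore gives
$$
1\le\mathbb E_{i,j,l}\Big[\mathbf 1_{g(y^-)<0}+\mathbf 1_{g(y)>0}+2e(x^1)+2e(x^2)+2e(x^3)+4e(y)\Big].
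$$
Sum this over $x$ with weights $\nu_a(x)$, and apply Claim 4.4 to each term:
$$
\nu_a(g\ne0)\le(1+2/m)\big(\mu(g<0)+\mu(g>0)+10\,\mathbb E_\mu e\big).
$$
Claim 4.5 completes the proof. ∎

*Proof of Proposition 4.3.* For $\mathbf a\in\mathbb F_p^t$, let $\nu_{\mathbf a}=\nu_{a_1}\otimes\dots\otimes\nu_{a_t}$. These measures have disjoint supports, on which they equal $p^t\mu$. By (1), each has mass at least $1/2$. Replace the factors by $\mu$ one at a time, applying Claim 4.6 to each restriction of $g$. Since every factor has mass at most $1+2/m$,
$$
\nu_{\mathbf a}(g\ne0)\le e^{At/m}\big(\mu(g\ne0)+420tm\zeta\big).\tag{2}
$$

We will place all the $\sigma_a$ inside a set $H$ that has at most one point on each line and whose complement is an escape set. Given such a set, put $\Psi=0$ on $H$ and $\Psi=3^h$ elsewhere. A triangle with apex $x\notin H$ has slack at least $\Psi(x)\ge1$. A triangle with apex in $H$ has both ends outside $H$. This gives items 1 and 2.

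*The star.* Let $\ell=bt$, and let $H$ consist of the points whose $t$ block hashes sum to zero. Since the weights are nonzero and $p>m$, each line has at most one point of $H$. Every triangle thus has an end outside $H$. The complement of $H$ is therefore an escape set, with height the number of nonzero coordinates. Let the $\sigma_a$ be the normalizations of the $R$ measures $\nu_{\mathbf a}$ with $\sum_ja_j=0$. Their average is at most $2p\mu$.

*The path.* Add a coordinate $x_0$, so that $\ell=bt+1$, and define the complex-valued function
$$
M(x)=\prod_{j=0}^{bt}(x_j+m\mathrm i).
$$
Along a line, the argument of $M$ changes monotonically, by at least $1/(2m)$ per step and by $\pi/4$ in total. Cover $\mathbb C$ by $13m$ closed sectors of angle $2\pi/(13m)<1/(2m)$. For each sector $V$, the set $H_V=M^{-1}(V)$ has at most one point on each line.

The function $G(x)=\mathrm{dist}(M(x),V)$ is separately convex, because $V$ is convex and $M$ is affine in each coordinate. In any triangle, either some end has larger $G$ than the apex, or all three values are equal. Ordering points lexicographically by $(G(x),\sum_jx_j)$ shows that $\{G>0\}$, the complement of $H_V$, is an escape set.

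Restrict the measure $(m+1)(\mu\otimes\nu_{\mathbf a})$ to the points of $H_V$ with $x_0$ central. For each $\mathbf a$, these restrictions have total mass at least $m/6$ over all sectors. Some sector therefore gives mass at least $1/78$. By the pigeonhole principle, one sector does so for at least $p^t/(13m)\ge R$ vectors $\mathbf a$. Use this sector to define $H$, and normalize $R$ of these restrictions to obtain the $\sigma_a$. Their average is at most $78(m+1)p\,\mu\le12p^2\mu$.

Each line in direction $0$ contains at most one point of $H$. Fact 2.2 therefore gives
$$
\sigma_a(g\ne0)\le78\cdot4\cdot(\mu\otimes\nu_{\mathbf a})(g\ne0).
$$

In both cases, item 4 now follows from (2). The additive term is at most $312e^{At/m}\cdot420tm\,e^{-2p^2}$, which is below $1/6$ for large $p$. ∎

### 4.3 The hard instances

Fix the objects of Proposition 4.3. Let $\operatorname{addr}(u)=a$ on the support of $\sigma_a$, and let $\operatorname{addr}(u)=1$ at all remaining points. Draw independent uniform permutations $\xi=(\phi_1,\phi_2,\phi_3)$ of $[R]$, and a table $\theta$ indexed by $[R]\times[2R]$ as in Section 4.1.

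The domain consists of tuples $(s,u,v,w)\in T\times(T^\ell)^3$. Write
$$
X=\phi_1(\operatorname{addr}(u)),\qquad Y=\phi_2(\operatorname{addr}(v)),\qquad Z=\phi_3(\operatorname{addr}(w)).
$$
Fix a triangle of $T$ with apex $\alpha$ and ends $\beta,\beta'$. For $K=12R^2$ and $\eta\in\{0,1/R\}$, define
$$
\begin{aligned}
f_\eta(\beta,u,v,w)&=-2YZ+\theta(Y,Z)+K\big(2\Psi(v)+\Psi(w)\big),\\
f_\eta(\beta',u,v,w)&=Z^2-2XZ+K\big(2\Psi(u)+\Psi(w)\big),\\
f_\eta(\alpha,u,v,w)&=\tfrac12\big(-(X+Y)^2+\theta(Y,X+Y)+\eta\big)+K\big(\Psi(u)+\Psi(v)\big).
\end{aligned}
$$
These three slices are independent of $u$, $v$ and $w$, respectively. Let $K'$ bound their absolute values for both values of $\eta$ and all random choices. For every other $s$, put $f_\eta(s,u,v,w)=K'3^{\mathrm{dist}(s,\alpha)}$.

The triangle $(\alpha;\beta,\beta')$ in the first coordinate has slack
$$
(X+Y-Z)^2+\theta(Y,Z)-\theta(Y,X+Y)+2K\Psi(w)-\eta.\tag{3}
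$$

**Lemma 4.7.** *The function $f_0$ is always separately convex.*

*Proof.* Consider a triangle in a coordinate of $u$, $v$ or $w$. If the slice does not depend on that group, the slack is zero. Otherwise the $\Psi$ terms contribute at least $K$. The remaining expression has absolute value at most $3R^2$, so it contributes at least $-12R^2$.

In the first coordinate, every triangle other than $(\alpha;\beta,\beta')$ has an end outside the three slices and farther from $\alpha$ than its apex. It is satisfied by the choice of $K'$. Finally, (3) is nonnegative for $\eta=0$: either $X+Y=Z$ and the table entries cancel, or the square is at least one. ∎

**Lemma 4.8.** *There is a probability measure $\rho\le p^6\mu$ such that, for all random choices and every separately convex $g$, we have $\rho(g\ne f_{1/R})\ge1/(72\Lambda)$.*

*Proof.* To sample from $\rho$, choose one of the three slices uniformly. Draw the group of coordinates that this slice ignores from $\mu$, and draw the other two independently from $\bar\sigma$. Then $\rho\le(m+1)(12p^2)^2\mu\le p^6\mu$.

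Now choose $(X,Y,Z)$ uniformly among the $\binom R2$ solutions of $X+Y=Z$ in $[R]^3$. Draw $u,v,w$ independently from the anchor measures with these labels. The slack (3) is then $-1/R$. Hence, in one of the three slices, $g$ differs from $f_{1/R}$ at $(u,v,w)$ with probability at least $1/3$.

Suppose this slice is $\beta$; the other two cases are identical with the groups exchanged. For fixed $v,w$, the function $(g-f_{1/R})(\beta,\cdot,v,w)$ is separately convex, since $f_{1/R}$ is constant there. By item 4 of Proposition 4.3, drawing $u$ from $\mu$ instead leaves a disagreement probability of at least $1/(6\Lambda)$.

Any two of $X,Y,Z$ determine the third, so each pair of labels has probability at most $4/R^2$. The law of $(v,w)$ is therefore at most $4\,\bar\sigma\otimes\bar\sigma$. Since $\rho$ chooses this slice with probability $1/3$, the bound follows. ∎

**Lemma 4.9.** *No algorithm making $q\le R^{1/3}/4$ queries distinguishes $f_0$ from $f_{1/R}$ with advantage $1/3$.*

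*Proof.* Each query reads one value of each permutation. Slice $\beta$ reads the cell $(Y,Z)$ plainly, and slice $\alpha$ reads $(Y,X+Y)$ with a shift. A cell can be read in both ways only if three revealed labels, one from each permutation, satisfy $X+Y=Z$.

In the split experiment, each new label is uniform over at least $R-q$ values, given everything read so far. At most $q^2$ values complete a solution. A solution therefore appears with probability at most $3q^3/(R-q)$. By Lemma 4.1, the advantage is at most $6q^3/(R-q)+2q/R<1/3$. ∎

### 4.4 Proof of Theorem 1.2

Choose a prime $p\in[n^{1/14}/2,\,n^{1/14}]$ and put $t=\lfloor m\ln(1/\varepsilon)/(4A)\rfloor$. For small $\varepsilon_0$ and large $n_0$, we have $100\le t\le p/13$ and $m\le p/13$.

Let $F_\eta$ be the sum of $L=p^6$ copies of $f_\eta$ on disjoint groups of variables. It uses $L(3\ell+1)\le p^{14}\le n$ coordinates; pad it with dummy coordinates. By Lemma 4.7, $F_0$ is separately convex. By Lemmas 4.8 and 4.2, the distance of $F_{1/R}$ from the property is at least
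$$
\frac1{2(72\Lambda)^2}\ge\frac{\sqrt\varepsilon}{2(72\cdot312)^2}\ge\varepsilon,
$$
provided $\varepsilon_0$ is small enough.

A query to $F_\eta$ can be answered with $L$ queries to $f_\eta$. By Lemma 4.9, a tester must therefore make more than
$$
\frac{p^{(t-1)/3}}{4p^6}\ge p^{t/4}=n^{\Omega(m\log(1/\varepsilon))}
$$
queries. ∎

## 5 The lower bound in fixed dimension

We prove Theorem 1.4. By padding, assume $n=4t+3$. Here $T$ is the path on $N$ vertices, $N$ is large, and implicit constants may depend on $n$.

### 5.1 Setup

Write points as $(s,u,v)$, where $s\in T$ and $u,v\in T^{2t+1}$. Let $u',v'$ be the first $t$ coordinates of $u,v$, and let $S(u),S(v)$ be the sums of all their coordinates. Draw independent uniformly random functions $\phi,\psi:T^{2t+1}\to T^t$, and a table $\theta$ indexed by $T^t\times T^t$. For $\eta\in\{0,N^{-t}\}$, set
$$
\begin{aligned}
U(u,v)&=\|v'\|^2-2\langle u',\phi(v)\rangle+\|\phi(v)\|^2+\theta(\phi(v),v')+K\big(S(v)^2-2S(u)S(v)\big),\\
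V(u,v)&=\|u'\|^2-2\langle v',\psi(u)\rangle+\|\psi(u)\|^2-\theta(u',\psi(u))-\eta+KS(u)^2.
\end{aligned}
$$
The function $U$ is affine in $u$, and $V$ is affine in $v$. For $K$ large enough in terms of $N$ and $n$, both are separately convex. With $s_0=\lfloor m/2\rfloor$, define
$$
f_\eta(s,u,v)=\max(s_0-s,0)\,U(u,v)+\max(s-s_0,0)\,V(u,v).
$$
Only a triangle in the first coordinate with apex $s_0$ can be violated. Its slack is
$$
\|u'-\phi(v)\|^2+\|v'-\psi(u)\|^2+K(S(u)-S(v))^2+\theta(\phi(v),v')-\theta(u',\psi(u))-\eta.
$$
Either the first two terms sum to at least one, or the table entries cancel. Thus $f_0$ is separately convex.

### 5.2 Analysis

Call $(u,v)$ a *match* if $u'=\phi(v)$, $v'=\psi(u)$ and $S(u)=S(v)$. At a match, the slack is $-\eta$. Call a match *good* if all its coordinates are central and no other match has the same $u$ or the same $v$.

**Counting good matches.** By Cauchy–Schwarz, there are $\Omega(N^{4t+1})$ pairs with central coordinates and equal sums. Each is a match with probability $N^{-2t}$.

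Given that $(u,v)$ is a match, at most $N^t$ other points have the prefix and sum needed to match $v$. Each does so independently with probability $N^{-t}$, so with probability at least $1/4$ none does. The same holds, independently, for $u$. The expected number of good matches is therefore $\Omega(N^{2t+1})$, while their number never exceeds $N^{2t+1}$. Hence an event $\mathcal G$ of probability $\Omega(1)$, determined by $(\phi,\psi)$, guarantees $\Omega(N^{2t+1})$ good matches.

**Distance.** Assume $\mathcal G$ and $\eta>0$, and let $g$ be separately convex. On the line $(\cdot,u,v)$ of a good match, $f_\eta$ is affine on each side of $s_0$, and its slope decreases at $s_0$. So $g$ cannot agree with it at two points on each side. On one side they disagree at $\Omega(N)$ points.

Suppose this is the left side. For each such $s$, the function $(g-f_\eta)(s,\cdot,v)$ is separately convex and nonzero at $u$. Applying Fact 2.2 to each coordinate in turn shows that it is nonzero on a fraction at least $4^{-(2t+1)}$ of $T^{2t+1}$. On the right side we vary $v$ instead.

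Each good match thus accounts for $\Omega(N^{2t+2})$ disagreements, and these sets are disjoint for distinct good matches. Consequently $f_\eta$ is $\varepsilon$-far for some $\varepsilon>0$ depending only on $n$.

**Indistinguishability.** Apply Lemma 4.1 with $\xi=(\phi,\psi)$. A cell is read in both ways only if some queried $u$ and some queried $v$ satisfy $u'=\phi(v)$ and $v'=\psi(u)$. In the split experiment, whichever of these two labels is revealed later is uniform. So this happens with probability at most $q^2N^{-t}$.

For a tester, the probability that $\mathcal G$ holds and the tester accepts differs by at least $\Pr[\mathcal G]/3$ between $f_0$ and $f_{N^{-t}}$. Therefore $2q^2N^{-t}+2qN^{-t}=\Omega(1)$, which gives $q=\Omega(N^{t/2})$. ∎
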